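# Certification of any feature selector by two-step noise injection

Claude

*Autonomous unpublished manuscript*

**Noise injection estimates the number of false discoveries in a list of selected features by counting the artificial features that are also selected. Known guarantees for this count need exchangeability or independence. This paper shows that one extra step makes the count valid for every selection algorithm and every known covariate distribution: a selected feature is replaced by noise before the artificial features are tested. The resulting certificate controls the false discovery rate (FDR) in finite samples. Repeating the step bounds the false discovery proportion (FDP) itself with any prescribed confidence. A list of $R$ out of $p$ features costs order $p/R$ refits, a bounded number when a fixed fraction is selected. In that regime, under stability conditions that we verify for stability selection on correlated Gaussian designs, the certificate converges to the realized FDP plus an explicit term due to the informative features. Three lower bounds complete the picture. Order $p/R$ refits are necessary, altering one column at a time cannot suffice, and confidence $1-\alpha$ requires altering order $\log(1/\alpha)$ columns at once.**

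A biomarker study ends with a list, and its readers need to know how much of that list is false. Stabl, introduced by Hédou et al. [1], answers by running stability selection [2] on real and artificial features together. It reports the ratio

$$\mathrm{FDP}_+=\frac{1+\#\{\text{artificial features selected}\}}{\#\{\text{real features selected}\}}$$

at the threshold that makes it smallest. The count is pooled, so no feature needs its own $P$ value, and the error level is an output of the analysis. The guarantee in ref. 1, like that for counting knockoffs [3,4], assumes that all uninformative and artificial features are exchangeable. This forces all uninformative features to have the same correlations with the rest of the data, and Hédou et al. list it first among their limitations. Other results on pooled counts also rest on independence or exchangeability [5,6].

Two families of methods handle general dependence when the covariate distribution is known [7]. Knockoffs control the FDR and admit high-probability FDP bounds [8]. However, they produce their own list from $2p$ features, can take exponential time to sample [9] and can lose all power under correlation [10].

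The conditional randomization test needs only the law of one column given the others, but it treats features one by one. To make $R$ discoveries at level $q$, it must resolve $R$ separate $P$ values down to $qR/p$. This takes about $p/q$ refits unless the statistic has a special form [11]. Exact FDR control then needs a further device [12–14], and general FDP bounds for dependent $P$ values pay a factor $1/\alpha$ for confidence $1-\alpha$ [15]. Closest to the present work, Luo, Fithian and Lei [16] add up one-column resampling probabilities to estimate the FDR of an arbitrary selector. Their estimate is conservative on average, which does not imply error control.

This paper asks whether noise injection can certify the list returned by an arbitrary algorithm under arbitrary dependence, and at what cost. We show that it can, and we determine the order of the cost.

## Results

### Two-step noise injection

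Treat the selection algorithm as a black box that returns $R$ of the $p$ features. To *redraw* a column is to replace it by a sample from its conditional law given the other columns, without looking at the outcome. One round of the *audit* has two steps.

1. Choose a selected feature at random and redraw it.
2. Starting from this altered matrix, run $M$ separate probes. Each probe redraws one column, chosen at random among all $p$, and refits. Let $A$ be the number of probes in which the redrawn column is selected.

The score of the round is

$$\frac{p}{M+1}\cdot\frac{1+A}{R},$$

which has the form of $\mathrm{FDP}_+$ when $M\approx p$. A round of *depth* $d$ redraws $d$ selected features in succession, probes after each one and takes the geometric mean of the scores. The *certificate* $\hat q$ is the largest score over $m$ rounds, floored at a small constant (Methods).

Step 1 cannot be omitted. Suppose that at most $r$ of $p$ binary features can equal one, that this cap is typically reached, and that the algorithm reports the features equal to one. While the list is full, no artificial feature can enter at a new position. The one-step count is therefore small even if the outcome is pure noise. Once a selected feature has been redrawn there is room, and the probes expose the problem.

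### Validity for every selector and covariate distribution

With enough rounds, in a number that does not depend on $n$ or $p$,

$$\mathbb P\big(\mathrm{FDP}\ge(1+\Delta)\hat q\big)\le 2(1+\Delta)^{-d}\qquad\text{for all }\Delta>0$$

(Theorem 1 and Corollary 1). Nothing is assumed about the outcome model, the dependence among features or the algorithm. The algorithm may be Stabl itself, with its data-driven threshold.

Depth one already controls the FDR. If each selected feature is audited once, it also gives $\mathbb P(\mathrm{FDP}\ge(1+\Delta)\hat q)\le1/(1+\Delta)$. This is the conclusion of Proposition 1 of ref. 1, with $\hat q$ in place of the minimized $\mathrm{FDP}_+$ and with no exchangeability assumption.

### Sharpness at a cost independent of dimension

Order $p/R$ probes suffice to reproduce the ideal one-step count whenever that count obeys a bound with sufficiently high probability (Theorem 2).

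More is true when a fixed fraction of the features is selected. Suppose that redrawing a random column changes little of the list, that most pairs of features are weakly dependent given the rest, and that each feature carries bounded information. Then

$$\hat q\approx\mathrm{FDP}+U/R$$

to any fixed accuracy, with a bounded number of refits (Theorem 3). Here $U$ is the expected number of informative features that would be selected after being redrawn. It plays the role of the factor $1/\pi_0$ in the Benjamini–Hochberg procedure. No limit for the FDP is assumed. The conditions hold for stability selection with the Lasso or Elastic Net on any well-conditioned Gaussian design, in the usual proportional regime (Proposition 1).

### Optimality of the cost

Theorem 4 concerns every method that accesses the algorithm by refitting it on altered covariates. There are problems that the audit certifies and on which any valid method needs order $p/R$ refits. There are others on which no valid method altering one column at a time can succeed, however many refits it makes. Finally, a method that alters at most $\ell$ columns per refit, and accepts lists whose count ratio is $q$, accepts an entirely false list with probability of order at least $q^{2\ell}$. The audit achieves about $q^{\ell-1}$, so its depth is optimal up to a factor of about two.

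### Comparison with knockoffs

When the features nearly sum to zero, as log-ratio-transformed compositions do, all knockoffs are near-copies of the originals. Proposition 2 gives such a design in which every knockoff filter finds a vanishing fraction of the informative features. On the same data, the audit certifies the exact informative set with a bounded number of refits.

## Discussion

The pooled count of ref. 1 does not need exchangeability. It needs to be taken at a matrix in which a selected feature has already been replaced by noise. If that feature was uninformative, the observed data are one possible outcome of a probe from the altered matrix. Each false discovery can then be charged to the count at that matrix.

Several ingredients are borrowed. Moving to a neighbouring dataset and sampling around it is the device of Besag and Clifford [17]. Conditioning separately for each hypothesis follows refs. 12 and 16. At depth one, the quantities in the proof are compound e-values [18,19]. The binomial identity is standard in adaptive FDR control [20], checking a few random items comes from property testing [21], and Lemma 3 is a discrete analogue of the second-order Stein formula [22]. To our knowledge, the two-step count, its iteration to all moments, the sublinear cost and the lower bounds are new.

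The results have limitations. The conditional law of each column must be known, as in all model-X methods. The constants grow exponentially with the depth, so depth one is the version most likely to be practical. Convergence to the realized FDP is proved only when $R$ is proportional to $p$, and the term $U/R$ can be large when informative features are well predicted by their neighbours. The lower bounds are worst-case statements, and special algorithms or designs may be cheaper to certify. The paper contains no numerical experiments.

## Methods

### Notations

Let $X$ be a random $n\times p$ matrix with columns $X_1,\dots,X_p$, and let $Y$ denote the outcomes. Any random seed used by the algorithm is drawn once, independently of the data, and is regarded as part of $Y$. Write $\nu$ for the law of $(X,Y)$. The uninformative set is $N=\{j: Y\perp X_j\mid X_{-j}\}$, and $S=[p]\setminus N$.

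A *selector* is a measurable map $(x,y)\mapsto\hat S(x,y)\subseteq[p]$. Because $Y$ is never altered, we omit it from the notation. Put

$$s_j(x)=\mathbf 1\{j\in\hat S(x)\},\quad R=|\hat S(X)|,\quad V=|\hat S(X)\cap N|,\quad \mathrm{FDP}=\frac{V}{R\vee1}.$$

**Assumption 1.** For each $j$, one can sample from the law of $X_j$ given $X_{-j}$.

This assumption is in force throughout. Let $x^{(j)}$ be the matrix $x$ with column $j$ redrawn, and let $P_jf(x)=\mathbb E f(x^{(j)})$. Define

$$\pi_j=P_js_j,\qquad W=\sum_{j=1}^p\pi_j,\qquad U=\sum_{j\in S}\pi_j(X).$$

Thus $W(x)$ is the ideal one-step count at $x$. We use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

### Audit algorithm

Fix a depth $d$, a number of rounds $m$ and a floor $q_0>0$. The number of probes $M$ may depend on $(X,Y)$. If $R=0$, set $\hat q=q_0$. Otherwise, run $m$ independent rounds as follows.

- Draw $J_1,\dots,J_d$ independently and uniformly from $\hat S(X)$.
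- Set $x_0=X$ and $x_i=x_{i-1}^{(J_i)}$ for $i=1,\dots,d$.
- At each $x_i$ with $i\ge1$, run $M$ independent probes. A probe draws $K$ uniformly from $[p]$ and succeeds if $K\in\hat S(x_i^{(K)})$. Let $A_i$ count the successes.
- If $J_i\notin\hat S(x_{i-1})$ for some $i$, set $b=\infty$. This cannot happen when $d=1$. Otherwise set

$$b=\left(\prod_{i=1}^d\frac{p\,(1+A_i)}{(M+1)R}\right)^{1/d}.\tag{1}$$

The certificate is $\hat q=\max\{q_0,b_1,\dots,b_m\}$. The *exhaustive* audit has depth one and runs one round for each $J_1\in\hat S(X)$.

### Theoretical guarantees

**Theorem 1 (validity).** *For every law of $(X,Y)$ and every selector,*

$$\mathbb E\left[\left(\frac{\mathrm{FDP}}{\hat q}\right)^d\right]\le1+\frac1{(m+1)q_0^d}.\tag{2}$$

*For the exhaustive audit, $\mathbb E[\mathrm{FDP}/\hat q]\le1$.*

**Corollary 1.** *(a) Take $q_0=q$ and accept the list if $\hat q\le q$. Then*

$$\mathbb E\big[\mathrm{FDP}^d\,\mathbf 1\{\text{accept}\}\big]\le q^d+\frac1{m+1}.$$

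*In particular, depth one controls the FDR at level $q+1/(m+1)$.*

*(b) Audit $G$ selectors, each with $m+1\ge q_0^{-d}$. With probability at least $1-2G(1+\Delta)^{-d}$, all of them satisfy $\mathrm{FDP}<(1+\Delta)\hat q$.*

Part (a) is immediate from (2). Part (b) follows from Markov's inequality and a union bound. It allows a frequency threshold to be chosen from a finite grid after the certificates have been seen.

The next results concern the size of $\hat q$. Suppose that $Y$ has a positive conditional density $h(y\mid x)$. The information carried by $d$ columns is measured by

$$\chi_d=\sup\ \mathbb E\,\frac{h(Y\mid X)}{h(Y\mid X')}\ \ge1.$$

The supremum is over couplings $(X,X')$ of two copies of the covariate law that agree outside a fixed set of at most $d$ columns, with $Y$ generated from $X$.

**Theorem 2 (cost).** *Fix $M$, numbers $r>0$, $0<w\le p$, $s\ge0$, and $\eta\in(0,1]$. Call $(x,y)$ good if $W(x)\le w$ and, when $d\ge2$,*

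$$\sum_{j\in\hat S(x)}\mathbb E\,\big|\hat S(x)\setminus\hat S(x^{(j)})\big|\le sr^2 .$$

*Let $\epsilon$ be the probability that $(X,Y)$ is not good. Then*

$$\begin{aligned}&\mathbb P\left(R\ge r,\ \ \hat q>\max\Big\{q_0,\frac{(1+\eta)w+p/M}{r}\Big\}\right)\\&\qquad\le m\left[(d+1)\Big(\frac pr\Big)^d\sqrt{\chi_d\,\epsilon}+\binom d2s+d\,e^{-\eta^2Mw/(3p)}\right].\end{aligned}\tag{3}$$

With $w=qr$ and the other parameters fixed, $M=O(p/r)$ suffices. If $r\asymp p$ and $\chi_d$ is bounded, the first term vanishes as soon as $\epsilon\to0$. If $\chi_d$ is polynomial in $p$, it vanishes when $\epsilon\le p^{-C}$ for a large enough $C$. At depth one, no stability is required.

For $j\ne k$, let $\rho_{jk}$ be the essential supremum, over the other columns, of the conditional maximal correlation between $X_j$ and $X_k$. It vanishes for non-adjacent features in a graphical model.

**Assumption 2.** Along a sequence of problems with $p\to\infty$:

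1. $p^{-2}\sum_k\mathbb E\,|\hat S(X)\,\triangle\,\hat S(X^{(k)})|\to0$.
2. $p^{-2}\sum_{j\ne k}\rho_{jk}\to0$.
3. $\chi_d=O(1)$ for every fixed $d$.

**Theorem 3 (sharpness).** *Under Assumption 2, for fixed $d,m,M,q_0$ and all $c,\eta>0$,*

$$\limsup_{p\to\infty}\ \mathbb P\left(R\ge cp,\ \ \Big|\hat q-\max\Big\{q_0,\ \mathrm{FDP}+\frac UR\Big\}\Big|>\eta\right)\le\frac{md}{c^2\eta^2M}.\tag{4}$$

**Proposition 1.** *Let $n\asymp p$. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$. Let $Y=X\beta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, $\sigma>0$ is fixed and $\|\beta\|_\infty=O(n^{-1/2})$. Consider a fixed number of fits*

$$\min_u\ \tfrac12\|Y_I-X_Iu/\sqrt n\|_2^2+\lambda\|u\|_1+\tfrac\gamma2\|u\|_2^2,\tag{5}$$

*each with its own random subsample $I$ and fixed $\lambda>0$, $\gamma\ge0$. Suppose that the selection of feature $j$ depends only on which fits give it a nonzero coefficient. Then Assumption 2 holds.*

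We turn to lower bounds. A *verifier* knows the covariate law and sees $X$, $Y$ and $\hat S(X)$. It may evaluate $\hat S(x)$ at adaptively chosen matrices $x$, and it then accepts or rejects the list. Its *radius* is the largest number of columns in which a queried matrix differs from $X$. Its *error* is the supremum of $\mathbb P(\text{accept},\ \mathrm{FDP}=1)$ over all outcome models and selectors. The error is at most the worst-case FDR.

Call a problem *$q$-regular* if the following hold almost surely:

- $W(x)\le qR$ throughout the support of $X$.
- Redrawing some columns in $\hat S(X)$ never removes any other member of $\hat S(X)$.

On such a problem, a round is infinite only if an index $J_i$ repeats. By Chernoff's inequality, the audit with $q_0\le q$ and $M=\lceil Cp/R\rceil$ therefore gives $\hat q\le(1+\eta)q$ with probability close to one, once $C$ and $R$ are large.

**Theorem 4 (optimality).** *Let $1/q\ge2$ be a fixed integer. In each case below there are a covariate law and a prior on $q$-regular problems with the stated property. Here $a$ denotes the verifier's probability of accepting under that prior.*

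*(a) Let $r\le qp$. Under the prior, $R\sim\mathrm{Binom}(p,r/p)$. Every verifier making at most $t$ refits has error at least*

$$a-\frac{2tr}{qp}-e^{-r}.$$

*(b) Let $r\to\infty$ and $r/p\to0$. Under the prior, $\mathbb P(R=r)\to1$. Every verifier of radius one has error at least $a-o(1)$.*

*(c) Let $r\to\infty$ and $r/p\to0$, with $p/(qr)$ an integer. Under the prior, $R=r$. Every verifier of fixed radius $\ell$ has error at least*

$$a\,e^{-1}(1-q)\,q^{2\ell}-o(1).$$

For comparison, the audit has radius $d+1$. When it accepts at level $q$, its error is at most $q^d+1/(m+1)$ by Corollary 1.

**Proposition 2.** *Let $n=2p$, and let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ with $\Sigma^{-1}=I+\mathbf 1\mathbf 1^\top$. Let $Y=X\beta+\varepsilon$ with independent standard Gaussian noise. Suppose that $\lfloor p/2\rfloor$ coefficients equal $(\log p)/\sqrt n$ and the rest are zero.*

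*(a) For every model-X knockoff construction and every statistic with the flip-sign property, the knockoff filter at a fixed level $q<1$ makes $o_P(p)$ discoveries.*

*(b) Select the features whose least-squares $t$ statistic exceeds $3\sqrt{\log p}$ in absolute value. With probability tending to one, the list equals $S$, and the depth-one audit with fixed $m,M$ gives $\hat q\le\max\{q_0,\,3/(M+1)\}$.*

### Proofs

For $f\ge0$, define

$$\mathcal Tf=\sum_{j\in N}s_j\,P_j(f/W).$$

**Lemma 1.** *For every $f\ge0$, $\mathbb E_\nu\mathcal Tf\le\mathbb E_\nu f$.*

*Proof.* For $j\in N$, the law of $X_j$ given $(X_{-j},Y)$ is its law given $X_{-j}$. Hence $P_j$ is conditional expectation under $\nu$ given $(X_{-j},Y)$. It follows that $\mathbb E_\nu[g\,P_jg']=\mathbb E_\nu[g'P_jg]$ for all $g,g'\ge0$. Therefore

$$\mathbb E_\nu\mathcal Tf=\mathbb E_\nu\Big[\frac fW\sum_{j\in N}\pi_j\Big]\le\mathbb E_\nu f.\qquad\square$$

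**Proof of Theorem 1.** If $R=0$, then $\mathrm{FDP}=0$, so consider data with $R\ge1$. Given the data and the path $(J_i,x_i)_{i\le d}$, the counts $A_i$ are independent $\mathrm{Binom}(M,W(x_i)/p)$ variables. If $A\sim\mathrm{Binom}(M,u)$ with $u>0$, then

$$\mathbb E\,\frac{M+1}{1+A}=\frac{1-(1-u)^{M+1}}u\le\frac1u .$$

The bound is trivial for $u=0$. Each index sequence in $\hat S(X)^d$ has probability $R^{-d}$, which cancels the factor $R^d$ in $b^{-d}$. Consequently,

$$\mathbb E\big[\mathbf 1\{J_1,\dots,J_d\in N\}\,b^{-d}\mid X,Y\big]\le\sum_{j_1,\dots,j_d\in N}\mathbb E\Big[\prod_{i=1}^d\frac{s_{j_i}(x_{i-1})}{W(x_i)}\,\Big|\,X,Y\Big]=:Z,\tag{6}$$

where on the right $x_i=x_{i-1}^{(j_i)}$. By the Markov property, $Z=(\mathcal T^d1)(X)$. Applying Lemma 1 $d$ times gives $\mathbb EZ\le1$.

Imagine one further independent round, with score $b_0$. Let $\mathcal F$ be generated by the data and the $m$ actual rounds. Given $\mathcal F$, all indices of the extra round lie in $N$ with probability $\mathrm{FDP}^d$. Split this event according to whether $b_0\le\hat q$. When $\hat q<\infty$, equation (6) gives

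$$\mathrm{FDP}^d\le\hat q^{\,d}Z+\mathbb P(b_0>\hat q\mid\mathcal F).$$

Divide by $\hat q^{\,d}\ge q_0^d$ and take expectations, noting that $\mathrm{FDP}/\hat q=0$ when $\hat q=\infty$. The scores $b_0,\dots,b_m$ are exchangeable, so $\mathbb P(b_0>\hat q)\le1/(m+1)$. This proves (2).

For the exhaustive audit, let $b_j$ be the score of the round for feature $j$. Then $\mathrm{FDP}/\hat q\le R^{-1}\sum_{j\in\hat S(X)\cap N}b_j^{-1}$. The conditional mean of the right side is at most $(\mathcal T1)(X)$, and Lemma 1 finishes the proof. $\square$

The proof uses only that $P_j$ is a conditional expectation when hypothesis $j$ is true. Theorem 1 therefore also holds whenever the data can be resampled given a sufficient statistic for each null hypothesis [12,16]. This includes the fixed-design Gaussian linear model with $n>p$, where no covariate model is needed.

**Lemma 2.** *Let $(X,X')$ be a coupling as in the definition of $\chi_d$, and let $\nu'$ be the law of $(X',Y)$. For every function $g$,*

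$$\mathbb E_{\nu'}|g|\le\sqrt{\chi_d\,\mathbb E_\nu g^2},\qquad\mathbb E_\nu|g|\le\sqrt{\chi_d\,\mathbb E_{\nu'}g^2}.$$

*Proof.* Let $Q$ and $Q'$ be the laws of $(X,X',Y)$ when $Y$ is generated from $X$ and from $X'$, respectively. The pair $(X',Y)$ has law $\nu'$ under $Q$ and law $\nu$ under $Q'$. We have $\mathbb E_{Q'}(dQ/dQ')^2=\mathbb E_Q[dQ/dQ']\le\chi_d$. The same holds with $Q$ and $Q'$ exchanged, because $(X',X)$ is also an admissible coupling. Both claims follow from the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 2.** Consider one round on the event $R\ge r$. There are three ways in which it can fail.

First, some $x_i$ with $0\le i\le d$ may not be good. For a fixed index sequence, this has probability at most $\sqrt{\chi_d\epsilon}$ for each $i$, by Lemma 2. There are $p^d$ sequences, and each has conditional probability at most $r^{-d}$. This gives the first term of (3).

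Second, all the $x_i$ may be good while $b=\infty$. Let $l$ be the first index with $J_l\notin\hat S(x_{l-1})$. Because $J_l\in\hat S(x_0)$, there is an $i<l$ with

$$J_i\in\hat S(x_{i-1}),\qquad J_l\in\hat S(x_{i-1})\setminus\hat S(x_i).$$

For a fixed pair $i<l$, the indices $J_i,J_l$ are independent and uniform on $\hat S(X)$ given the data and $x_{i-1}$. If $x_{i-1}$ is good, the displayed event has conditional probability at most $sr^2/R^2\le s$. Summing over pairs gives the second term.

Third, $A_i$ may exceed $(1+\eta)Mw/p$ at a good $x_i$. Chernoff's inequality gives the third term.

If none of these occurs, every factor in (1) is at most $((1+\eta)w+p/M)/r$. A union bound over the rounds proves (3). $\square$

**Lemma 3.** *Under Assumption 2, with $K$ uniform on $[p]$,*

$$\mathbb E\,(W(X)-V-U)^2=o(p^2),\qquad\mathbb E\,|W(X^{(K)})-W(X)|=o(p).$$

*Proof.* Write $D_j=I-P_j$ and $\delta_{jk}=\mathbb P(s_j(X^{(k)})\ne s_j(X))$. By Assumption 2, the averages of $\delta_{jk}$ and $\rho_{jk}$ over pairs tend to zero.

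For $j\ne k$, let $P_{jk}$ redraw columns $j$ and $k$ jointly, and let $\nu_{jk}$ be the law of the data after this operation. In $L^2(\nu_{jk})$, the operators $P_j$, $P_k$ and $P_{jk}$ are conditional expectations. The definition of maximal correlation gives $\|P_jP_k-P_{jk}\|\le\rho_{jk}$, and likewise with $j$ and $k$ exchanged. Hence the commutator $C_{jk}=P_jP_k-P_kP_j$ satisfies

$$\|C_{jk}\|_{L^2(\nu_{jk})\to L^2(\nu_{jk})}\le2\rho_{jk}.\tag{7}$$

For the first claim, note that $V+U-W(X)=\sum_{j\in N}D_js_j(X)$. For $j,k\in N$, the operators $D_j,D_k$ are self-adjoint in $L^2(\nu)$, and $D_jD_k=D_kD_j+C_{jk}$. Thus

$$\langle D_js_j,D_ks_k\rangle=\langle D_ks_j,D_js_k\rangle+\langle s_j,C_{jk}s_k\rangle .$$

Because $\|D_ks_j\|^2=\delta_{jk}/2$, the first term is at most $(\delta_{jk}+\delta_{kj})/4$. The second is zero when $j=k$. Otherwise it is at most $2\sqrt{\chi_2}\,\rho_{jk}$, by Lemma 2 and (7). Summing over $j$ and $k$ proves the first claim.

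For the second, $\pi_k$ is unchanged when column $k$ is redrawn. For $j\ne k$, we have $D_k\pi_j=P_jD_ks_j+C_{jk}s_j$. Lemma 2 and (7) give

$$\begin{aligned}\mathbb E\,|\pi_j(X^{(k)})-\pi_j(X)|&\le\sqrt{2\chi_2}\,\|D_k\pi_j\|_{L^2(\nu_{jk})}\\&\le\sqrt{2\chi_2}\,\big(\|D_ks_j\|_{L^2(\nu_{jk})}+2\rho_{jk}\big).\end{aligned}$$

Now $2\|D_ks_j\|^2_{L^2(\nu_{jk})}$ is the probability, starting from $\nu_{jk}$, that redrawing column $k$ changes $s_j$. By Lemma 2, it is at most $\sqrt{\chi_2\delta_{jk}}$. Averaging over $j,k$ and applying Jensen's inequality completes the proof. $\square$

**Proof of Theorem 3.** With $K$ uniform on $[p]$, put

$$g(x)=p^{-1}\,\mathbb E\Big[|W(x^{(K)})-W(x)|+|\hat S(x^{(K)})\,\triangle\,\hat S(x)|\Big]\in[0,2].$$

Lemma 3 and Assumption 2 give $\mathbb E_\nu g\to0$. If the indices $J_i$ were uniform on $[p]$, Lemma 2 would give $\mathbb E\,g(x_{i-1})\to0$ for each $i\le d$. On the event $E=\{R\ge cp\}$, the actual conditional law of the indices has density at most $c^{-d}$ with respect to the uniform law. Adding up the $d$ steps yields

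$$\mathbb E\Big[\mathbf 1_E\max_{i\le d}\Big(|W(x_i)-W(X)|+|\hat S(x_i)\,\triangle\,\hat S(X)|\Big)\Big]=o(p).\tag{8}$$

Given the data and $x_{i-1}$, the index $J_i$ is uniform on $\hat S(X)$. By (8), $\mathbb P(E,\ b=\infty)\to0$. By (8) and Lemma 3, on $E$ we have

$$W(x_i)/R=\mathrm{FDP}+U/R+o_P(1)\quad\text{for every }i.$$

If $A\sim\mathrm{Binom}(M,u)$, then $\mathbb E\big(\frac{1+A}{M+1}-u\big)^2\le\frac1{M+1}$. Put $\eta'=\eta\sqrt{M/(M+1)}<\eta$. The probability that $E$ occurs and a given factor in (1) differs from $W(x_i)/R$ by more than $\eta'$ is at most $1/(c^2\eta^2M)$. There are $md$ factors in total, and a geometric mean lies between its extreme terms. This proves (4). $\square$

**Proof of Proposition 1.** *Dependence.* The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation [23]. With $\Theta=\Sigma^{-1}$, this gives $\rho_{jk}=|\Theta_{jk}|/\sqrt{\Theta_{jj}\Theta_{kk}}$. Hence $\sum_{j\ne k}\rho_{jk}^2=O(p)$, and condition 2 follows from the Cauchy–Schwarz inequality.

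*Information.* Suppose that $X$ and $X'$ agree outside a set $F$ of at most $d$ columns. Integrating over the noise and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\frac{h(Y\mid X)}{h(Y\mid X')}=\mathbb E\,e^{\|(X-X')\beta\|^2/\sigma^2}\le\mathbb E\,e^{4\|X_F\beta_F\|^2/\sigma^2}=\Big(1-\frac{8\beta_F^\top\Sigma_{FF}\beta_F}{\sigma^2}\Big)^{-n/2}$$

for large $n$. This is bounded because $\beta_F^\top\Sigma_{FF}\beta_F=O(d/n)$, so condition 3 holds.

*Stability.* It suffices to treat one fit. Let $a_j$ be the columns of $X_I/\sqrt n$, a matrix whose operator norm has bounded second moment. Let $\hat u$ be the minimizer in (5), let $z$ be its residual, and let $z^{-k}$ be the residual when column $k$ is deleted.

The vector $z$ is also the residual of the deleted problem with response $Y_I-a_k\hat u_k$. The residual of a convex penalized least-squares problem is nonexpansive in the response. Therefore

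$$\|z-z^{-k}\|\le\|a_k\|\,|\hat u_k|.$$

Because $\lambda\|\hat u\|_1\le\|Y_I\|^2/2=O_P(p)$, the right side is $O_P(1)$ for a uniform index $K$. By Lemma 2, the same holds for the fit on $X^{(K)}$, whose residual we call $z'$. The two fits share $z^{-K}$, so $\|z-z'\|=O_P(1)$. For each fixed $\eta\in(0,\lambda/2)$, only $O_P(1)$ indices $j$ therefore have $|a_j^\top(z-z')|>\eta$.

Call $j$ *borderline* in a fit if $\hat u_j=0$ and $|a_j^\top z|\ge\lambda-\eta$. Suppose that $j\ne K$ is active in exactly one of the two fits and that $|a_j^\top(z-z')|\le\eta$. By the optimality conditions, $j$ is borderline in the other fit. It remains to count borderline indices.

On the event $\|z\|^2\le\eta p$, their expected fraction is $O(\eta)$. Otherwise, a borderline $j$ has $z^{-j}=z$, and so

$$\|z^{-j}\|^2>\eta p,\qquad\lambda-\eta\le|a_j^\top z^{-j}|\le\lambda.\tag{9}$$

If column $j$ is first redrawn, $a_j^\top z^{-j}$ is Gaussian given $(X_{-j},Y)$, with variance $\|z^{-j}\|^2/(n\Theta_{jj})$. Event (9) then has probability $O(\eta^{1/2})$. By Lemma 2, its probability under $\nu$ is $O(\eta^{1/4})$.

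The expected borderline fraction is thus $O(\eta^{1/4})$ for $X$. By Lemma 2 again, it is $O(\eta^{1/8})$ for $X^{(K)}$. Letting $p\to\infty$ and then $\eta\to0$ proves condition 1. $\square$

**Proof of Theorem 4.** In each case $n=1$, and $X$ takes values in $\mathbb Z_L^p$ for some $L$. The outcome is a *message* in $\mathbb Z_L^p$ plus a fixed *key*. The selector knows the key and can read the message. The prior draws the key uniformly, which makes $Y$ uniform and independent of $X$ and of the map $x\mapsto\hat S(x)$.

We compare a regular problem with a *spurious* one, in which every selected feature is uninformative. Both are drawn from priors. A lower bound on the average error over spurious problems is a lower bound on the worst-case error. All selectors return the empty set outside the support of $X$.

*(a)* Let $L=1/q$ and let $X$ be uniform. Draw a hidden set $H$ that contains each index independently with probability $r/(qp)$. Put $B=\{j\in H:X_j=0\}$, so that $|B|\sim\mathrm{Binom}(p,r/p)$.

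- In the regular problem, the message is $X$. The selector returns $\emptyset$ if $x$ differs from $X$ in two or more columns outside $B$. Otherwise it returns $\{j\in B:x_j=0\}$.
- In the spurious problem, the message is $X$ with the coordinates in $H$ set to zero. The selector returns $\emptyset$ if $x$ differs from $X$ in two or more columns outside $H$. Otherwise it returns $\{j\in H:x_j=0\}$.

Both selectors return $B$ at $X$. The first has $W\le|B|/L$ and is $q$-regular. In the second problem, $B\subseteq H\subseteq N$.

Run the verifier on the regular problem. In each query, flag the first two altered columns outside $B$, or all of them if there are fewer. If no flagged column lies in $H$, the spurious selector gives the same answer to every query.

The regular run depends on $H$ only through $B$. Given $(X,B)$, an index outside $B$ lies in $H$ with probability at most $r/(qp)$. The two runs therefore differ with probability at most $2tr/(qp)$. Finally, $\mathbb P(B=\emptyset)\le e^{-r}$.

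*(b)* Let the $X_j$ be independent Bernoulli$(q)$ variables conditioned on $\sum_jX_j\le r$. For $1\le k\le r$,

$$\frac{\mathbb P(\sum_jX_j=k-1)}{\mathbb P(\sum_jX_j=k)}=\frac{k(1-q)}{(p-k+1)q}\to0$$

uniformly in $k$. Hence $\sum_jX_j=r$ with probability tending to one.

In the regular problem, the message is $X$ and $\hat S(x)=\{j:x_j=X_j=1\}$. A redrawn coordinate equals one with probability at most $q$, so this problem is $q$-regular. In the spurious problem, the message is zero and $\hat S(x)=\{j:x_j=1\}$.

Suppose that $\sum_jX_j=r$. Changing one coordinate then either removes a one or leaves the support. The two selectors thus agree on every query of radius one, which proves (b). On the same event, the spurious problem has $W(X)/R=q$ and $\mathrm{FDP}=1$. This is the failure of the one-step count described in Results.

*(c)* Let $L=p/(qr)$ and let $X$ be uniform. In the regular problem, the message is a vector $v$ drawn uniformly among those that agree with $X$ in exactly $r$ places. The selector returns $\{j:x_j=v_j\}$. Then $R=r$ and $W\equiv p/L=qr$, so the problem is $q$-regular.

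Let $\phi(k)$ be the $\mathrm{Binom}(p,1/L)$ probability of $k$, and put $\Phi=\sum_{k\ge r-2\ell}\phi(k)$. Chebyshev's inequality gives $\Phi\to0$. In the spurious problem, the message is zero, and the prior draws $n_0=\lceil1/\Phi\rceil$ independent uniform templates in $\mathbb Z_L^p$. The selector finds the template that agrees with $x$ most often, breaking ties by index, and returns the places of agreement.

Let $E$ be the event that one template has exactly $r$ agreements with $X$ and all others have fewer than $r-2\ell$. On $E$, that template wins at every query of radius $\ell$. Given $E$, the pair formed by $X$ and the winner has the law of $(X,v)$. The verifier therefore accepts with conditional probability $a$, and its error is at least $a\,\mathbb P(E)$. We have

$$\mathbb P(E)=n_0\,\phi(r)(1-\Phi)^{n_0-1}=(e^{-1}+o(1))\,\phi(r)/\Phi .$$

The ratio $\phi(k+1)/\phi(k)=(p-k)/((k+1)(L-1))$ decreases in $k$ and tends to $q$ when $k=r+O(1)$. By dominated convergence, $\phi(r)/\Phi\to(1-q)q^{2\ell}$. $\square$

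**Proof of Proposition 2.** *(a)* The mechanism is a model-X version of the one found in ref. 10. Let $\tilde X$ be the knockoff matrix. For each row $i$, swap invariance gives

$$0\le\mathbb E\Big(\sum_j(X_{ij}+\tilde X_{ij})\Big)^2=4\,\mathbf 1^\top\Sigma\mathbf 1-\sum_j\mathbb E(X_{ij}-\tilde X_{ij})^2 .$$

Because $\mathbf 1^\top\Sigma\mathbf 1=p/(p+1)$, we obtain $\sum_j\mathbb E\|X_j-\tilde X_j\|^2\le4n$.

Swapping pair $j$ changes the law of $(X,\tilde X,Y)$ by a Kullback–Leibler divergence of $\beta_j^2\,\mathbb E\|X_j-\tilde X_j\|^2/2$. By the Pinsker and Cauchy–Schwarz inequalities, the corresponding total variation distances $\tau_j$ satisfy $\sum_j\tau_j\le\sqrt p\,\log p$.

Let $T_j$ be the knockoff statistics, and let $F$ be any set determined by their absolute values. For $j\ne k$, swapping pair $j$ reverses the sign of $\mathbf 1\{j,k\in F\}\operatorname{sign}(T_jT_k)$. Its mean is therefore at most $\tau_j$, and

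$$\mathbb E\Big(\sum_{j\in F}\operatorname{sign}T_j\Big)^2\le p+p\sum_j\tau_j=o(p^2).$$

Order the features by decreasing $|T_j|$, breaking ties by index. Apply this bound to the initial segments whose lengths are multiples of $\lceil\eta p\rceil$, and let $\eta\to0$. The largest partial sum of signs is then $o_P(p)$. At the knockoff threshold, the partial sum is at least $1-q$ times the number of discoveries. This proves (a).

*(b)* Each $[(X^\top X)^{-1}]_{jj}$ is distributed as $2$ divided by a chi-square variable with $p+1$ degrees of freedom. Chi-square and Gaussian tail bounds show that, with probability tending to one, every informative $t$ statistic is $(\tfrac12+o(1))\log p$. They also show that every uninformative one is below $3\sqrt{\log p}$ in absolute value. Hence $\hat S(X)=S$.

After fixed columns $j$ and then $k$ are redrawn, the rows of the data are still independent and jointly Gaussian, and column $k$ is uninformative. Its statistic has a Student law, so the probe succeeds with probability $o(1)$, uniformly in $j,k$. On the event $\hat S(X)=S$, the audited index is uniform on the fixed set $S$. Thus all $mM$ probes fail with probability tending to one, and every score equals $p/((M+1)R)\le3/(M+1)$. $\square$

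### Comparison of algorithmic complexity

- **Knockoffs:** one fit on $2p$ columns, after a joint knockoff matrix has been sampled.
- **Conditional randomization with a black-box statistic:** at least about $p/q$ refits to make $R$ Benjamini–Hochberg discoveries.
- **The audit:** at most $1+md(M+1)$ fits, each on a matrix that differs from $X$ in at most $d+1$ columns. At fixed level and confidence, this is $O(p/R)$.

For Lasso-based selectors, most probes are cheaper than a refit. A redrawn column $a_k$ enters the fit (5) when $|a_k^\top z^{-k}|>\lambda$, and $z^{-k}$ is the stored residual whenever $k$ was inactive. The same recycling is used in ref. 11.
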